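# SHARP BOUNDS FOR REGULAR LAGRANGE MULTIPLIERS OF BOTTLENECK PROBLEMS WITH A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic problems with the constraints $0\le u\le b$ and $u\le c+Gu$ are studied. Here $b\le b_0$ and $c\ge c_0$ with $0<c_0<b_0$, the operator $G$ is non-negative, and its adjoint obeys a maximum principle. Whatever the size of $G$, the multiplier of the mixed constraint is no more concentrated than that of a model problem for the Hardy operator. For $1\le p<b_0/(b_0-c_0)$, its $L^p$-norm is therefore at most $b_0/(b_0-p(b_0-c_0))$ times that of the negative part of the objective gradient. The main result is a construction showing that neither this constant nor the range of $p$ can be improved. This holds even for distributed control of the heat equation with constant $b,c$ and $Gu=\gamma y$, where $\gamma$ ranges over the positive constants. In $L^2$, such a bound holds uniformly in $\gamma$ exactly when $b_0<2c_0$. With variable $\gamma$, the same is proved for elliptic distributed control, and for elliptic and parabolic boundary control if the boundary has a flat Neumann part.

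**Key words.** Bottleneck constraint, regular Lagrange multipliers, maximum principle, rearrangement, sharp constant, heat equation.

**AMS subject classifications.** 49K20, 49N10, 49N15, 35B50

## 1. A class of bottleneck problems

Our subject is the problem

$$(PP)\qquad \min\ f(u)=\tfrac12\|Su\|_H^2+\tfrac\kappa2\|u\|^2+(a,u),\qquad 0\le u\le b,\quad u\le c+Gu,$$

of Tröltzsch [13]. The control $u$ and the data $a,b,c$ belong to $L^2(D)$, where $D$ has finite measure $|D|$. The operators $S:L^2(D)\to H$ and $G:L^2(D)\to L^2(D)$ are linear and bounded, $H$ is a Hilbert space, and $\kappa>0$. We write $\|\cdot\|_p$ for the $L^p$-norm and omit the index if $p=2$. Inequalities between functions hold almost everywhere.

Throughout, $G$ is *non-negative*, i.e. $u\ge0$ implies $Gu\ge0$. We fix numbers $0<c_0<b_0$, and assume and define

$$0\le b\le b_0,\qquad c\ge c_0,\qquad \theta:=1-\frac{c_0}{b_0}.$$

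Since $u=0$ is feasible, (PP) has a unique solution $\bar u$.

**Examples.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We take $Gu=\gamma\,y|_D$ with a bounded coefficient $\gamma\ge0$, where $y$ solves one of the following equations.

(i) *Elliptic distributed control*, $D=\Omega$: $\ -\Delta y=u$, $\ y|_\Gamma=0$.

(ii) *Elliptic boundary control*, $D=\Gamma$: $\ -\Delta y=0$, $\ \partial_ny+\beta y=u$.

(iii) *Parabolic boundary control*, $D=\Sigma$: $\ y_t-\Delta y=0$, $\ \partial_ny+\beta y=u$, $\ y(0)=0$.

(iv) *Parabolic distributed control*, $D=Q$: $\ y_t-\Delta y=u$, $\ y|_\Sigma=0$, $\ y(0)=0$.

The function $\beta\ge0$ is bounded, and $\beta\not\equiv0$ in (ii). The first three equations are those of [13].

Bergounioux and Tröltzsch [3] obtained regular multipliers from the positivity of $(I-G)^{-1}$. For elliptic equations this requires a small $G$. The point of [13] is that multipliers exist in $L^2(D)$ for arbitrarily large $G$, if $G^\star$ is smoothing. Related theorems for semilinear equations, including boundedness and Hölder regularity of multipliers, are found in [1], [5], [9], [10], [11]. These results concern a fixed equation. Beyond $L^1$, estimates obtained by bootstrapping depend on the smoothing constants, and hence on the size of $\gamma$.

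We ask how far the size of $G$ can also be removed from the *estimates*. Let $\mu$ be the multiplier of the mixed constraint, and let $q=\max\{-f'(\bar u),0\}$. Under a maximum principle that holds in (i)–(iv), we prove

$$\|\mu\|_p\le\frac{1}{1-p\theta}\,\|q\|_p\qquad\text{if } 1\le p<1/\theta. \tag{1.1}$$

This follows from a comparison of rearrangements (Theorem 2.2).

Our main result, Theorem 5.3, is the matching lower bound. In (iv), with constant $b$, $c$ and $\gamma$, the comparison is asymptotically exact, the constant in (1.1) is optimal, and no bound uniform in $\gamma$ exists for $p\ge1/\theta$. The active sets in the construction are stages of a Cantor set, placed at geometrically spaced times. The same conclusions hold for (i)–(iii) with variable $\gamma$, under a flatness condition in (ii) and (iii). The best constant for (iii) with constant $\gamma$ is not determined here.

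As a by-product, the maximum principle can replace the smoothing assumption in the existence theorem of [13] precisely when $b_0<2c_0$ (Theorem 4.1).

The upper bound draws on known ideas. The truncation of a potential along its level sets appears in Grigor'yan and Verbitsky [7, Lemma 2.5], and its probabilistic counterpart is the Garsia–Neveu lemma [6, Ch. VI]. Integrating a differential inequality for a rearrangement goes back to Talenti [12]. A critical exponent of the same form occurs for $A_1$ weights [4]. Heat propagators under forward or backward Kato conditions, which resemble our condition (3.2), are studied in [8]. To our knowledge, the comparison theorem for multipliers and the examples establishing its sharpness are new.

## 2. The comparison estimate

**Definition.** *Non-negative functions $\mu,\lambda,\nu\in L^2(D)$ are Lagrange multipliers for $\bar u$ if*

$$f'(\bar u)+\mu-G^\star\mu+\lambda-\nu=0,\qquad (\bar u-c-G\bar u,\mu)=(\bar u-b,\lambda)=(\bar u,\nu)=0. \tag{2.1}$$

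By convexity, a feasible function satisfying (2.1) is optimal.

**Assumption (MP).** *For every $z\ge0$ in $L^2(D)$ and every number $s\ge0$,*

$$G^\star z\le s\ \text{ on }\{z>0\}\quad\Longrightarrow\quad G^\star z\le s\ \text{ on }D.$$

For $z\ge0$, let $z^\#$ be its non-increasing rearrangement on $(0,\infty)$. We use two standard facts [2, Ch. 2]. First,

$$\int_0^tz^\#=\max\{(z,v):\ 0\le v\le1,\ \|v\|_1\le t\}.$$

This quantity is thus subadditive in $z$, and it does not increase when $z$ is averaged over disjoint sets. Second, if $\int_0^tz_1^\#\le\int_0^tz_2^\#$ for all $t$, then $\|z_1\|_p\le\|z_2\|_p$ for all $p\ge1$.

For functions $h\ge0$ on $(0,\infty)$, define

$$(\mathcal Rh)(t)=h(t)+\theta\,t^{-\theta}\int_t^\infty s^{\theta-1}h(s)\,ds=h(t)+\theta\int_1^\infty s^{\theta-1}h(st)\,ds. \tag{2.2}$$

For $h$ with bounded support, $z=\mathcal Rh$ solves $z(t)=h(t)+\theta\int_t^\infty z(s)\,ds/s$. This is the multiplier equation $z=h+G^\star z$ for the Hardy operator $(Gu)(t)=\frac\theta t\int_0^tu$.

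LEMMA 2.1. *Assume (MP). Let $0\le u\le b_0$, and let $\mu,q\in L^2(D)$ be non-negative. Suppose that*

$$Gu\le u-c_0\quad\text{and}\quad\mu\le q+G^\star\mu\qquad\text{on }A=\{\mu>0\}.$$

*Then (1.1) holds, and*

$$\int_0^t\mu^\#\le\int_0^t\mathcal Rq^\#\qquad\text{for all }t>0. \tag{2.3}$$

*Proof:* (i) *Level sets.* Put $w=G^\star\mu$ and $E_s=A\cap\{w>s\}$ for $s\ge0$. The function $z=\mu\chi_{\{w\le s\}}$ satisfies $G^\star z\le w\le s$ on $\{z>0\}$. By (MP), $G^\star z\le s$ on $D$. Since $\mu=z+\mu\chi_{E_s}$, it follows that

$$(w-s)^+\le G^\star(\mu\chi_{E_s}).$$

Taking the inner product with $u$ gives

$$\int_{E_s}u\,(w-s)\le\int_{E_s}\mu\,Gu\le\int_{E_s}(q+w)(u-c_0).$$

The terms $uw$ cancel, so $c_0\int_{E_s}(q+w)\le\int_{E_s}u(q+s)\le b_0\int_{E_s}(q+s)$. Therefore

$$(1-\theta)\int_{E_s}w\le\theta\int_{E_s}q+s\,|E_s|. \tag{2.4}$$

(ii) *Rearrangement.* Let $W(t)=\int_0^t(w\chi_A)^\#$ and $F(t)=\int_0^tq^\#$. For $s=(w\chi_A)^\#(t)$ we have $|E_s|\le t$ and $W(t)=\int_{E_s}w+s(t-|E_s|)$. Hence (2.4) yields, for almost all $t$,

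$$(1-\theta)W\le\theta F+tW',\qquad\text{i.e.}\qquad-(t^{\theta-1}W)'\le\theta\,t^{\theta-2}F.$$

The functions $W$ and $F$ are bounded. Integrating over $(t,\infty)$, and by parts on the right, we get

$$W(t)\le\frac{\theta}{1-\theta}\Big(F(t)+t^{1-\theta}\int_t^\infty s^{\theta-1}q^\#(s)\,ds\Big)=\int_0^t\mathcal Rq^\#-F(t).$$

The last identity is Fubini's theorem. As $\mu\le q+w\chi_A$ on $D$, (2.3) follows.

(iii) *Norms.* By the second formula in (2.2), $\mathcal Rq^\#$ is non-increasing. Minkowski's inequality then gives

$$\|\mu\|_p\le\|\mathcal Rq^\#\|_p\le\Big(1+\theta\int_1^\infty s^{\theta-1-1/p}\,ds\Big)\|q\|_p=\frac{\|q\|_p}{1-p\theta}.\qquad∎$$

THEOREM 2.2 (Comparison). *Assume (MP), let $(\mu,\lambda,\nu)$ be any Lagrange multipliers for $\bar u$, and put $q=\max\{-f'(\bar u),0\}$. Then (1.1) and (2.3) hold.*

*Proof:* On $\{\mu>0\}$ we have $\bar u=c+G\bar u\ge c_0$, and hence $\nu=0$. There, (2.1) gives $\mu\le q+G^\star\mu$. Apply Lemma 2.1. ∎

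**Remarks.** If $S^\star S$ is non-negative in the pointwise sense, as in the examples of [13], then $f'(\bar u)\ge a$. Thus $q\le|a|$, and (1.1) is an a priori bound.

If $q$ is bounded, then (2.3) gives

$$\int_E\mu\le\frac{b_0}{c_0}\,|D|^{\theta}\,|E|^{c_0/b_0}\,\|q\|_\infty\qquad\text{for all measurable } E\subset D.$$

So, for every ratio $b_0/c_0$, the multipliers are uniformly integrable as long as $\|q\|_\infty$ stays bounded.

## 3. Construction of large multipliers

The operators in this section satisfy the smoothing assumption of [13].

**Assumption (SM).** *For some $r>0$, $G^\star$ is bounded from $L^1(D)$ to $L^{1+r}(D)$ and from $L^2(D)$ to $L^{2+r}(D)$.*

By [13, Theorems 2.7 and 3.3], multipliers then exist whenever $b$ and $c$ are bounded and bounded away from zero.

Interpolating $L^2$ between $L^1$ and $L^{2+r}$, we have $\|G^\star z\|\le C\|z\|_1^{\delta}\|z\|^{1-\delta}$ for some $\delta\in(0,1)$. Young's inequality shows, for $z,g\in L^2(D)$,

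$$0\le z\le g+G^\star z\quad\Longrightarrow\quad\|z\|\le2\|g\|+C_G\|z\|_1. \tag{3.1}$$

We first show that the active set can be prescribed. Write $G_Au=\chi_AG(\chi_Au)$.

LEMMA 3.1. *Assume (SM), and let $S$, $\kappa$ be given and $c\equiv c_0$. Let $A\subset D$ satisfy*

$$\|G\chi_A\|_{L^\infty(A)}<\theta, \tag{3.2}$$

*and let $g\ge0$ be bounded and vanish outside $A$. Then $\mu=g+G_A^\star\mu$ has a unique solution in $L^2(D)$, and $\mu\ge0$. One can choose $a$ and $b$ in either of the following ways so that (PP) has unique multipliers, with first component $\mu$:*

(a) *$b\equiv b_0$, and $\max\{-f'(\bar u),0\}=g$;*

(b) *$b=b_0$ on $A$, $b$ is a small positive constant outside $A$, and $f'(\bar u)=-g$.*

*In both cases, $b$ and $\bar u$ are independent of $g$.*

*Proof:* Let $\sigma<\theta$ be the norm in (3.2). Then $G_A$ has norm at most $\sigma$ in $L^\infty$, and $G_A^\star$ has norm at most $\sigma$ in $L^1$. Hence $\mu=\sum_{l\ge0}(G_A^\star)^lg$ is the only solution in $L^1$. Applying (3.1) to the partial sums shows $\mu\in L^2$.

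(a) Put $\bar u=\sum_{l\ge0}G_A^l(c_0\chi_A)$. This function vanishes outside $A$. On $A$,

$$c_0\le\bar u=c_0+G\bar u\le c_0/(1-\sigma)<b_0.$$

So $\bar u$ is feasible. Choose $a$ such that $f'(\bar u)=-g+\chi_{D\setminus A}G^\star\mu$. Then (2.1) holds with $\lambda=\nu=0$.

(b) Let $b=\bar u=\varepsilon<c_0$ outside $A$. On $A$, define

$$\bar u=\sum_{l\ge0}G_A^l\big(\chi_A(c_0+\varepsilon G\chi_{D\setminus A})\big).$$

By (SM) and duality, $G1$ is bounded. For small $\varepsilon$ we therefore again have $c_0\le\bar u=c_0+G\bar u<b_0$ on $A$. Choose $a$ such that $f'(\bar u)=-g$. Then (2.1) holds with $\lambda=\chi_{D\setminus A}G^\star\mu$ and $\nu=0$.

In both cases, only the mixed constraint is active on $A$, and only one box constraint is active outside $A$. Thus (2.1) forces $\mu=g+G_A^\star\mu$, and it then determines $\lambda$ and $\nu$. ∎

The next definition describes a discrete Hardy operator inside $G$.

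**Definition.** *Let $0<\vartheta<\theta$, $0<\eta<1$ and $\rho=1-\eta$. Disjoint sets $C_0,\dots,C_n\subset D$ form a $(\vartheta,\eta,n)$-cascade for $G$ if their union $A$ satisfies (3.2) and, for some $m>0$,*

$$|C_i|=m\eta\rho^i\ \text{ for all } i,\qquad G\chi_{C_j}\ge\vartheta\eta\rho^{j-i}\ \text{ on }C_i\ \text{ for }i<j. \tag{3.3}$$

*A family of non-negative operators satisfying (SM) is called rich if, for every $\vartheta\in(0,\theta)$, there are arbitrarily small $\eta$ such that, for every $n$, some member has a $(\vartheta,\eta,n)$-cascade.*

LEMMA 3.2. *In Lemma 3.1, let $A$ be the union of a cascade and $g=\sum_i g_i\chi_{C_i}$ with numbers $g_i\ge0$. Then the mean value $\mu_j$ of $\mu$ on $C_j$ satisfies*

$$\mu_j\ge Z_j:=g_j+\vartheta\eta\sum_{i<j}(1+\vartheta\eta)^{j-1-i}g_i. \tag{3.4}$$

*Proof:* Since $\rho^{j-i}|C_i|=|C_j|$, (3.3) gives

$$\mu_j=g_j+\frac{(\mu,G\chi_{C_j})}{|C_j|}\ge g_j+\vartheta\eta\sum_{i<j}\mu_i.$$

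The $Z_j$ satisfy this recursion with equality. The claim follows by induction. ∎

THEOREM 3.3. *Let a rich family, $S$ and $\kappa$ be given, and let $b\equiv b_0$, $c\equiv c_0$. Consider the problems (PP) with $G$ in the family and $a\in L^2(D)$ that have unique multipliers.*

(a) *Let $h\ge0$ be bounded and non-increasing on $(0,\infty)$, with bounded support. There are a sequence of such problems and numbers $m_l>0$ with $q_l^\#(m_l\,\cdot)\le h$ and*

$$\liminf_{l\to\infty}\int_0^t\mu_l^\#(m_ls)\,ds\ge\int_0^t\mathcal Rh\qquad\text{for all }t>0.$$

(b) *For $1\le p<\infty$, the supremum of $\|\mu\|_p/\|q\|_p$ over these problems is at least $1/(1-p\theta)$ if $p\theta<1$. It is infinite if $p\theta\ge1$.*

*Proof:* (a) Since $\mathcal R$ commutes with dilations, we may assume $h=0$ on $(1,\infty)$. Take a sequence of cascades with $\vartheta\to\theta$, $\eta\to0$ and $\rho^n\to0$. We suppress the index $l$. Apply Lemma 3.1(a) with $g_i=h(\rho^i)$.

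The intervals $I_i=(\rho^{i+1},\rho^i]$ satisfy $|C_i|=m|I_i|$, and $g_i\le h$ on $I_i$. Hence $q^\#(m\,\cdot)\le h$. Put $Z=\sum_{j\le n}Z_j\chi_{I_j}$. Averaging $\mu$ over the sets $C_j$ and using Lemma 3.2, we find

$$\int_0^t\mu^\#(ms)\,ds\ge\int_0^tZ,\qquad m^{-1/p}\|\mu\|_p\ge\|Z\|_p. \tag{3.5}$$

The number $\theta'=\log(1+\vartheta\eta)/\log(1/\rho)$ tends to $\theta$, and (3.4) reads

$$Z_j=h(\rho^j)+\frac{\vartheta}{1+\vartheta\eta}\,(\rho^j)^{-\theta'}\sum_{i<j}(\rho^i)^{\theta'-1}h(\rho^i)\,|I_i|.$$

The sum is a Riemann sum on $(\rho^j,1)$ of mesh at most $\eta$. Thus $Z(t)\to(\mathcal Rh)(t)$ at every continuity point $t\in(0,1)$ of $h$. Fatou's lemma proves (a).

(b) By (3.5) and Fatou's lemma, the supremum is at least $\|\mathcal Rh\|_p/\|h\|_p$ for each non-zero $h$ as in (a). Take $h(t)=\min\{1,t^{-1/p}\}\chi_{(0,X)}(t)$, so that $\|h\|_p^p=1+\log X$. For $1<Y<X$,

$$(\mathcal Rh)(t)\ge t^{-1/p}\Big(1+\theta\int_1^Ys^{\theta-1-1/p}\,ds\Big)\qquad\text{on }(1,X/Y).$$

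Let first $X\to\infty$ and then $Y\to\infty$. ∎

## 4. Other types of operators

### 4.1. Operators without smoothing

THEOREM 4.1. *If $b_0<2c_0$, then (MP) implies the existence of multipliers in $L^2(D)$, without (SM). If $b_0\ge2c_0$, there is a problem satisfying (MP), with $b\equiv b_0$ and $c\equiv c_0$, that has no such multipliers.*

*Proof:* (i) *Existence.* Let $u_\varepsilon$ minimize $f(u)+\frac1{2\varepsilon}\|(u-c-Gu)^+\|^2$ subject to $0\le u\le b$. Put $\mu_\varepsilon=\varepsilon^{-1}(u_\varepsilon-c-Gu_\varepsilon)^+$.

On $\{\mu_\varepsilon>0\}$ we have $u_\varepsilon>c_0+Gu_\varepsilon>0$. There the optimality condition gives $f'(u_\varepsilon)+\mu_\varepsilon-G^\star\mu_\varepsilon\le0$. Since $2\theta<1$, Lemma 2.1 shows that $\mu_\varepsilon$ is bounded in $L^2(D)$. By the optimality condition and convexity,

$$f(u_\varepsilon)\le f(u_\varepsilon)+(\mu_\varepsilon,u_\varepsilon-c-Gu_\varepsilon)\le f(u)+(\mu_\varepsilon,u-c-Gu)\qquad\text{if }0\le u\le b.$$

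Pass to weak limits $\hat u,\mu$ along a sequence $\varepsilon\to0$. Since $u_\varepsilon-c-Gu_\varepsilon\le\varepsilon\mu_\varepsilon$, the limit $\hat u$ is feasible. Therefore

$$f(\bar u)\le f(\hat u)\le f(u)+(\mu,u-c-Gu)\qquad\text{if }0\le u\le b.$$

The choice $u=\bar u$ gives $(\mu,\bar u-c-G\bar u)=0$, so $\bar u$ minimizes the right-hand side. Now (2.1) holds with $\nu$ and $\lambda$ the positive and negative parts of $f'(\bar u)+\mu-G^\star\mu$.

(ii) *Counterexample.* On $D=(0,1)$, let

$$(Gu)(t)=\gamma(t)\int_0^tu,\qquad\gamma(t)=\frac{2(1-t)}{t(4-t)}=\frac1{2t}-\frac{3}{2(4-t)}.$$

By Hardy's inequality, $G$ is bounded in $L^2$. Its norm in $L^\infty$ is at most $1/2$.

For $z\ge0$, the function $w(t)=(G^\star z)(t)=\int_t^1\gamma z$ vanishes at $t=1$. If $z=0$ on $\{w>s\}$, then $(w-s)^+$ has derivative zero and hence vanishes. So (MP) holds.

The function $\bar u=c_0(2-t)$ satisfies $0<\bar u=c_0+G\bar u<b_0$. For feasible $u$, the bounded function $v=(u-\bar u)^+$ satisfies $v\le Gv$, and hence $u\le\bar u$. Consequently $\bar u$ is optimal if $a$ is chosen with $f'(\bar u)=-1$. A multiplier would satisfy $\mu(t)=1+\int_t^1\gamma\mu$, that is,

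$$\mu(t)=t^{-1/2}\Big(\frac3{4-t}\Big)^{3/2}.$$

This function is not in $L^2(0,1)$. ∎

### 4.2. Operators without a maximum principle

Assumption (MP) cannot be replaced by (SM) in Theorem 2.2. On $D=(0,1)$, take $Gu=\frac{\theta}{2\varepsilon}\chi_{(\varepsilon,1)}\int_0^\varepsilon u$. Lemma 3.1 with $A=D$ and $g=1$ gives the unique multiplier

$$\mu=1+\frac{\theta(1-\varepsilon)}{2\varepsilon}\chi_{(0,\varepsilon)}.$$

As $\varepsilon\to0$, it is unbounded in every $L^p$ with $p>1$, however small $\theta$ is.

### 4.3. Self-adjoint operators

On $A=\{\mu>0\}$ we always have $G_A\bar u\le\bar u-c_0\le\theta\bar u$. If $G=G^\star$, the classical Schur test gives $\|G_A\|\le\theta$, and so $\|\mu\|\le\|q\|/(1-\theta)$. This is why $\gamma$ has to vary in the elliptic constructions below.

## 5. Application to the examples (i)–(iv)

### 5.1. Verification of the assumptions

For (i)–(iii), (SM) is verified in [13, Section 5], and a bounded factor $\gamma$ does not affect it. For (iv), it follows from Young's convolution inequality, since the Gaussian kernel belongs to $L^s(\mathbb R^N\times(0,T))$ for $1\le s<1+2/N$.

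To check (MP), note that $G^\star z=w|_D$, where $w$ solves the adjoint equation with source $\gamma z$ on $D$. In the parabolic cases $w(T)=0$. Suppose that $w\le s$ on $\{z>0\}$, and test the equation with $v=(w-s)^+$. The source term vanishes. Since $\beta\ge0$ and $s\ge0$, the energy of $v$ is non-positive, and therefore $v=0$.

### 5.2. The heat equation with a constant coefficient

LEMMA 5.1. *In example (iv), let $0<\vartheta<\theta$, and let $\eta=1/M$ with an integer $M\ge2$. There are $\gamma_0>0$ and $L\ge2$ such that, for every $n$ and every constant $\gamma\ge\gamma_0L^{2n}$, the operator $G$ has a $(\vartheta,\eta,n)$-cascade.*

*Proof:* A translation and a parabolic dilation change $\gamma$ and all measures by fixed factors. We may thus assume $[0,1]^N\subset\Omega$ and $T\ge1$. Fix $\sigma\in(\vartheta,\theta)$ and $\varepsilon\in(0,1)$ with $\sigma(1-\varepsilon)^{N+1}\ge\vartheta$.

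(i) *Kernel bounds.* Let $\Phi(x)=(4\pi)^{-N/2}e^{-|x|^2/4}$. Choose $R\ge\sqrt{2N}$ so large that

$$\Psi=\big(\Phi-(4\pi)^{-N/2}e^{-R^2/4}\big)^+$$

has integral greater than $1-\varepsilon$. If the ball $B(x,R\sqrt t)$ lies in $\Omega$, the Dirichlet heat kernel satisfies

$$t^{-N/2}\Psi\Big(\frac{x-\xi}{\sqrt t}\Big)\le k_\Omega(t,x,\xi)\le t^{-N/2}\Phi\Big(\frac{x-\xi}{\sqrt t}\Big). \tag{5.1}$$

The upper bound is standard. For the lower bound, apply the maximum principle on this ball to the difference of the free and the Dirichlet kernel. On the sphere, the free kernel increases up to time $t$ because $R^2\ge2N$.

Next choose a multiple $L$ of $M$ so large that $R\sqrt{2/L}\le\varepsilon/2$ and

$$\delta^N\sum_{l\in\mathbb Z^N}\Psi(\zeta+\delta l)\ge1-\varepsilon,\qquad\delta^N\sum_{l\in\mathbb Z^N}\Phi(\zeta+\delta l)\le1+\varepsilon \tag{5.2}$$

for all $\zeta\in\mathbb R^N$ and $0<\delta\le M\sqrt{2/L}$. This is possible since the Riemann sums converge uniformly in $\zeta$.

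(ii) *The sets.* Let $d_l(x)=\lfloor L^lx_1\rfloor\bmod L$ be the $l$-th digit of $x_1$ in base $L$. By an *$i$-cube* we mean a cell of the grid $L^{-i}\mathbb Z^N$. Its *core* is the concentric cube of side $(1-\varepsilon)L^{-i}$.

Call an $i$-cube *admissible* if it lies in $[0,1]^N$ and none of $d_1,\dots,d_i$ is divisible by $M$ on it. Let $V_i$ be the union of the cores of the admissible $i$-cubes. Then $|V_i|=(1-\varepsilon)^N\rho^i$.

For $\gamma\ge4L^{2n+1}$ and $0\le i\le n$, define

$$t_i=L^{-2i-1},\qquad\tau=\sigma\eta/\gamma\le t_n/4,\qquad C_i=V_i\times(t_i,t_i+\tau).$$

These are disjoint subsets of $Q$, and their measures have the form required in (3.3). The finest set $C_n$ comes first in time.

(iii) *Diffusion between two stages.* We claim that, for $i<j$, $x\in V_i$ and $t_i/2\le t\le2t_i$,

$$(1-\varepsilon)^{N+1}\rho^{j-i}\le\int_{V_j}k_\Omega(t,x,\xi)\,d\xi\le\rho^{j-i}. \tag{5.3}$$

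Let $P\subset\mathbb R^N$ be the union of the cores of all $j$-cubes on which none of $d_{i+1},\dots,d_j$ is divisible by $M$. Because $M$ divides $L$, the set $P$ has period $\ell=ML^{-i-1}$ in each variable. Its density is $(1-\varepsilon)^N\rho^{j-i}$. Moreover, $V_j\subset P$, and the two sets agree inside each admissible $i$-cube.

Put $\delta=\ell/\sqrt t\le M\sqrt{2/L}$. For $\varphi=\Phi$ or $\varphi=\Psi$, periodicity gives

$$\int_Pt^{-N/2}\varphi\Big(\frac{x-\xi}{\sqrt t}\Big)d\xi=\ell^{-N}\int_{P\cap[0,\ell)^N}\delta^N\sum_{l\in\mathbb Z^N}\varphi\Big(\frac{x-\xi}{\sqrt t}+\delta l\Big)d\xi.$$

The upper bound in (5.3) now follows from (5.1), (5.2) and $(1+\varepsilon)(1-\varepsilon)^N\le1$.

For the lower bound, note that $R\sqrt t\le\frac\varepsilon2L^{-i}$. The ball $B(x,R\sqrt t)$, outside which $\Psi((x-\cdot)/\sqrt t)$ vanishes, therefore lies in the admissible $i$-cube containing $x$. There $V_j=P$, so (5.1) and (5.2) apply again. This proves (5.3), with constants independent of $i$, $j$ and $n$.

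(iv) *The cascade inequalities.* For $i<j$, a time in $C_i$ exceeds a time in $C_j$ by an amount in $[t_i/2,2t_i]$. Duhamel's formula, (5.3) and $\gamma\tau=\sigma\eta$ give

$$\vartheta\eta\rho^{j-i}\le G\chi_{C_j}\le\sigma\eta\rho^{j-i}\qquad\text{on }C_i.$$

Furthermore, $G\chi_{C_i}\le\gamma\tau=\sigma\eta$. For $j<i$, causality gives $G\chi_{C_j}=0$ on $C_i$. Hence $G\chi_A\le\sigma\eta\sum_{l\ge0}\rho^l=\sigma<\theta$ on $A$. ∎

### 5.3. Variable coefficients in (i)–(iii)

In (ii) and (iii) we require the following.

**Assumption (F).** *Near some boundary point, $\Omega$ coincides with a half-space and $\beta=0$.*

LEMMA 5.2. *In (i), and under (F) in (ii) and (iii), the operators $G$ with continuous positive $\gamma$ on $\overline D$ form a rich family.*

*Proof:* (i) *The local kernel.* Write $G=\gamma G_1$. Place the origin at an interior point in example (i), and at the point given by (F) otherwise. Near the origin, $D$ is then a subset of $\mathbb R^N$, $\mathbb R^{N-1}$ or $\mathbb R^{N-1}\times\mathbb R$, respectively.

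In example (i), let $K$ be the fundamental solution of $-\Delta$. In (ii) and (iii), let $K$ be twice the fundamental solution of $-\Delta$ or $\partial_t-\Delta$, restricted to the boundary hyperplane. In all cases, $K$ is locally integrable and continuous away from the origin.

There are a neighbourhood $U$ of the origin in $D$ and a constant $c_1$ such that

$$|G_1v-K*v|\le c_1\|v\|_1\quad\text{on }U \tag{5.4}$$

for all bounded $v$ supported in $U$. To see this, multiply the whole-space or half-space potential of $v$ by a radial spatial cut-off that equals one near $\overline U$. The product satisfies the boundary and initial conditions. It satisfies the differential equation up to a source bounded by $C\|v\|_1$, because the derivatives of the cut-off vanish near $\overline U$. Bounded sources produce bounded solutions, which gives (5.4).

In the three cases, put $B_r=(r,2r)^N$, $(r,2r)^{N-1}$ or $(r,2r)^{N-1}\times(r^2,2r^2)$. By scaling, $\inf_{B_r}K\to\infty$ as $r\to0$. Also by scaling, there is a constant $c_2$ such that, for all small $r$,

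$$\pi_r:=K*\chi_{B_r}/|B_r|\le c_2K\qquad\text{on }B_r.$$

For a logarithmic kernel, this holds because $\pi_r-K$ is bounded on $B_r$ uniformly in $r$.

(ii) *Separation of scales.* Fix $\sigma\in(\vartheta,\theta)$. Take any $\eta$ with $\sigma(1-\eta)\ge\vartheta(1+c_2\eta)$ and any $n$, and put $\varepsilon=\eta\rho^n/3$.

Choose $r_0,r_1,\dots,r_n$ successively, with $r_{j+1}<r_j/2$ and $B_{r_j}\subset U$. We take them so small that, on each $B_{r_i}$,

$$c_1\le\varepsilon K,\qquad|\pi_{r_j}|\le\varepsilon K\quad(j<i),\qquad|\pi_{r_j}-K|\le\varepsilon K\quad(j>i).$$

The first two conditions can be met because $\inf_{B_r}K\to\infty$. The third can be met because $\pi_r\to K$ locally uniformly away from the origin.

Fix $0<m<\min_j|B_{r_j}|$. Divide $B_{r_j}$ into small congruent cells. Let $C_j$ occupy the same fraction of each cell, with $|C_j|=m\eta\rho^j$. As the cells shrink, $\chi_{C_j}/|C_j|$ converges weakly-$\star$ in $L^\infty$ to $\chi_{B_{r_j}}/|B_{r_j}|$. Translation is continuous in $L^1$, so $K*\chi_{C_j}/|C_j|\to\pi_{r_j}$ locally uniformly.

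For sufficiently small cells, (5.4) shows that $v_j=G_1\chi_{C_j}/|C_j|$ satisfies, on $B_{r_i}$,

$$v_j\le3\varepsilon K\quad(j<i),\qquad v_i\le(c_2+3\varepsilon)K,\qquad|v_j-K|\le3\varepsilon K\quad(j>i).$$

(iii) *Choice of $\gamma$.* Summing these estimates with the weights $m\eta\rho^j$, we obtain on $B_{r_i}$

$$G_1\chi_A\le mK\,(\rho^{i+1}+c_2\eta\rho^i+3\varepsilon)\le m\rho^i(1+c_2\eta)K.$$

Define $\gamma=\sigma/\big(m\rho^i(1+c_2\eta)K\big)$ on the disjoint compact sets $\overline{B_{r_i}}$, and extend it to a continuous positive function. Then $G\chi_A\le\sigma$ on $A$. For $i<j$,

$$G\chi_{C_j}\ge\frac{\sigma(1-3\varepsilon)}{1+c_2\eta}\,\eta\rho^{j-i}\ge\vartheta\eta\rho^{j-i}\qquad\text{on }C_i.\qquad∎$$

### 5.4. The sharp bounds

THEOREM 5.3. *Fix $\Omega$, $T$, $\beta$, $S$, $\kappa$ and $c\equiv c_0$. Consider either example (iv), with $\gamma$ ranging over the positive constants, or one of (i)–(iii), with $\gamma$ ranging over the continuous positive functions. Assume (F) in (ii) and (iii). Let $q=\max\{-f'(\bar u),0\}$, and let the suprema below include all multipliers $\mu$ of each problem.*

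(a) *For $b\equiv b_0$, the comparison (2.3) is asymptotically exact: Theorem 3.3(a) holds with convergence to $\int_0^t\mathcal Rh$. For $1\le p<\infty$,*

$$\sup_{\gamma,\,a}\frac{\|\mu\|_p}{\|q\|_p}=\begin{cases}\dfrac{b_0}{b_0-p(b_0-c_0)}&\text{if }p<\dfrac{b_0}{b_0-c_0},\\[2mm]\infty&\text{otherwise,}\end{cases}$$

*where $0<\|q\|_p<\infty$. The supremum is approached by problems with unique multipliers.*

(b) *Let $S^\star S$ be non-negative in the pointwise sense, and let $b\le b_0$ range over the functions that are bounded away from zero. Then*

$$\sup_{\gamma,\,b,\,a\ne0}\frac{\|\mu\|}{\|a\|}=\begin{cases}\dfrac{b_0}{2c_0-b_0}&\text{if }b_0<2c_0,\\[2mm]\infty&\text{otherwise.}\end{cases}$$

*If $S$ is also injective, the supremum is the same over tracking objectives, i.e. over $a=-S^\star y_d$ with $y_d\in H$.*

(c) *In (iv), let $b\equiv b_0$ and $b_0/(b_0-c_0)<p<\infty$. There are $\alpha,C>0$ such that, for every sufficiently large constant $\gamma$, some $a$ gives $0<\|q\|_p<\infty$ and a unique multiplier with $\|\mu\|_p\ge C\gamma^\alpha\|q\|_p$.*

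*Proof:* (a) The families are rich by Lemmas 5.1 and 5.2. Theorem 3.3 gives the lower bounds. Theorem 2.2 gives the upper bounds, since $\mathcal R$ is monotone and commutes with dilations.

(b) The upper bound follows from (1.1) and $q\le|a|$. For the lower bound, take the sets $A$ and functions $g$ from the proof of Theorem 3.3, and apply Lemma 3.1(b) to $sg$ with $s>0$. The multiplier is $s\mu$, and

$$a=-sg-(\kappa I+S^\star S)\bar u,$$

where $\bar u$ does not depend on $s$. As $s\to\infty$, the quotient tends to $\|\mu\|/\|g\|$.

Now let $S$ be injective, and fix one of these problems. Choose $a_l\to a$ in the range of $S^\star$, which is dense. The corresponding solutions converge strongly to $\bar u$, since $\kappa>0$. They have multipliers $(\mu_l,\lambda_l,\nu_l)$ by [13].

By (1.1) with $p=1$ and (3.1), the $\mu_l$ are bounded in $L^2$. As $b>0$, we have $\lambda_l\nu_l=0$, so (2.1) bounds $\lambda_l$ and $\nu_l$ as well. Every weak limit point satisfies (2.1) for the original problem, whose multipliers are unique. Weak lower semicontinuity of the norm proves the last assertion.

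(c) Choose $\vartheta\in(1/p,\theta)$, and then $\eta=1/M$ so small that $\omega=(1-\eta)(1+\vartheta\eta)^p>1$. In Lemma 5.1, take the largest $n$ with $\gamma_0L^{2n}\le\gamma$. Apply Lemma 3.1(a) with $g=\chi_A$. Lemma 3.2 gives $\mu_n\ge(1+\vartheta\eta)^n$. Since $|A|\le m$, Jensen's inequality yields

$$\frac{\|\mu\|_p^p}{\|q\|_p^p}\ge\frac{|C_n|\,\mu_n^p}{m}\ge\eta\,\omega^n.$$

The claim follows with $\alpha=\log\omega/(2p\log L)$. ∎
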